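\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lk}{\mathcal{L}}

\begin{document}

\title[]{Links that t-SNE cannot untie.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linderman \& Steinerberger observed that t-SNE embeddings of curves get tangled, and that a large exaggeration parameter $\alpha \sim n/10$ undoes the tangles in their examples. We ask which tangles survive exaggeration. For data consisting of evenly sampled loops and $1 \ll \alpha \ll n^2$, we prove that the second term in the expansion of the t-SNE loss is the M\"obius energy of geometric knot theory. As a consequence, every non-split prime link with at least two components is drawn by a local minimizer of three-dimensional t-SNE, and traps the iteration forever, even if the input circles are unlinked. This includes $\alpha = n/10$, $h=1$, and the upper threshold $\alpha \sim n^2$ is sharp in order. A single knot behaves differently: M\"obius invariance provides a way to untie it that meets no barrier at this order.
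\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.} The t-SNE algorithm of van der Maaten \& Hinton \cite{MH} draws a data set by running gradient descent on a non-convex loss. Linderman \& Steinerberger \cite{LS} proved that its early exaggeration phase contracts well-separated clusters, and this was strengthened by Arora, Hu \& Kothari \cite{AHK} and Cai \& Ma \cite{CM}. The paper \cite{LS} also records an observation of a different kind. On a line or a swiss roll, the embedding interlocks with itself and forms what the authors call `knots'. These disappear in their experiments when the exaggeration $\alpha$ is of the order of the number of points $n$. We take the word literally: \emph{which knots and links is t-SNE unable to untie, and how much exaggeration do they withstand?}

Existing theory does not address this. Large data limits of the loss were found in \cite{AF, MP, CHMP}. They describe the leading order, and the limit in \cite{CHMP} assumes that the embedded points have a density, which excludes curves in the plane or in space. The closest work on the landscape is by Haridas \& Murray \cite{HM}, who construct families of critical points by imposing symmetries. That method does not decide whether a critical point is stable under perturbations that break the symmetry. Linked and knotted \emph{inputs} appear in the experiments of \cite{WVJ}; our links appear in the output.

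\subsection{A case study.} Sample two disjoint, unlinked round circles evenly, with $n/2$ points each, and run t-SNE into $\mathbb{R}^3$ with the parameters $\alpha = n/10$, $h=1$ proposed in \cite{LS}. The faithful picture consists of two distant circles of a certain radius $R \asymp \sqrt{n}$. We will show that for large $n$ there is also a local minimizer in which the circles pass through each other like two rings of a chain. Its loss is larger by only $(1+o(1))/R$, and there is an open set of initializations from which the iteration stays close to this picture for all time.

\subsection{The M\"obius energy.} The Student kernel $(1+d^2)^{-1}$ decays like $d^{-2}$. This is also the kernel of the knot energy introduced by O'Hara \cite{OH}. Freedman, He \& Wang \cite{FHW} showed that this energy is invariant under M\"obius transformations and has a minimizer in every prime knot type. Discretizations designed to approximate it are known to $\Gamma$-converge \cite{Sch, Bl}. The t-SNE loss differs from those in three ways: its kernel is bounded, nothing forces the points to be evenly spaced, and its attraction is a concave function of the squared distance, which encourages tearing. In particular, strands can pass through each other at finite cost.

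\subsection{Summary of Main Results.} Here is an informal account, for data consisting of loops and $1 \ll \alpha \ll n^2$. Precise statements are in \S\ref{sec:main} and \S\ref{sec:moeb}.
\begin{enumerate}
\item \textit{t-SNE is a knot energy.} Each loop is drawn with length about $2\pi R$, where $R \asymp n/\sqrt{\alpha}$. The leading order of the loss does not see the shape of the loops. The next order, of size $1/R$, is their M\"obius energy.
\item \textit{Links are permanent.} Every non-split prime link with at least two components is drawn by a local minimizer, which lies in an open set that the iteration never leaves. In the plane the same holds for nested loops.
\item \textit{A single knot is not protected.} In units of $1/R$, the barrier against passing one loop through another tends to infinity. The barrier against untying a single knot tends to zero.
\item \textit{The threshold is quadratic.} The traps persist until $\alpha$ is a small multiple of $n^2$. When $\alpha$ is a large multiple of $n^2$, every critical point collapses each loop.
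\end{enumerate}

\subsection{Organization.} We give examples in \S\ref{sec:ex} and state the main results in \S\ref{sec:not}. The limit theorem behind them is stated in \S\ref{sec:moeb}. The central estimate and two topological lemmas are established in \S\ref{sec:ing}, and \S\ref{sec:proof} completes the proofs.

\section{Examples}\label{sec:ex}
These examples illustrate Theorem \ref{thm:trap} and use the notation of \S\ref{sec:not}.

\subsection{The Hopf link.} Agol, Marques \& Neves \cite{AMN} proved that two closed curves with linking number $\pm 1$, parametrized by arclength, satisfy $\iint |\gamma_1(\theta)-\gamma_2(\theta')|^{-2} \geq 2\pi^2$. Equality holds exactly for conformal images of the standard Hopf link. One such image consists of two unit circles in perpendicular planes, centered on the common line at distance $\sqrt{2}$ from each other. Thus $E_{\Lk}=4\pi^2$, and the local minimizer in Theorem \ref{thm:trap} is close to a pair of linked round circles. Its loss is $g(R) + (1+o(1))/R$.

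\subsection{Other links.} Hyperbolic links, such as the Whitehead link and the Borromean rings, are non-split and prime. A trap therefore does not require a nonzero linking number. By a theorem of Myers \cite{My}, every knot is a component of a hyperbolic link with two components. So an input consisting of two round circles admits, for large $n$, a stable picture in which the first circle is tied into any knot prescribed in advance.

\subsection{Planar pictures.} In $\mathbb{R}^2$, two circles lying side by side in the data can be drawn with one inside the other, and remain so forever. Both are drawn with asymptotically the same length, so at least one is not round.

\section{t-SNE: Notation and the Main results}\label{sec:not}

\subsection{t-SNE} Let $s \in \{2,3\}$, let $\Y = (y_u)$ be a configuration of $n$ points in $\mathbb{R}^s$, and let $p_{uv}$ be symmetric affinities with sum $1$. Put
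$$ \psi(x) = \frac{1}{1+|x|^2}, \qquad Z = \sum_{u \neq v} \psi(y_u-y_v), \qquad q_{uv} = \frac{\psi(y_u-y_v)}{Z}.$$
With the step size normalized as in \cite[\S 3.1]{LS}, one step of t-SNE with exaggeration $\alpha$ is
$$ y_u \mapsto y_u - h \sum_{v \neq u} (\alpha p_{uv} - q_{uv})\, q_{uv} Z\, (y_u - y_v).$$
This is the map $\Y \mapsto \Y - \frac{h}{4}\nabla C_\alpha(\Y)$ for the loss
$$ C_\alpha(\Y) = \alpha \sum_{u \neq v} p_{uv} \log\left(1+|y_u-y_v|^2\right) + \log Z.$$

\subsection{Links} For $k$ closed curves $\gamma_a : \mathbb{R}/2\pi\mathbb{Z} \to \mathbb{R}^s$ of unit speed, write $\chi_a(\theta,t) = |\gamma_a(\theta+t)-\gamma_a(\theta)|$ and $\Delta(t) = 2|\sin (t/2)|$. The M\"obius energy is
$$ E(\gamma) = \sum_{a} \int_0^{2\pi}\!\!\int_{-\pi}^{\pi} \left( \frac{1}{\chi_a^2} - \frac{1}{\Delta^2}\right) dt\, d\theta + \mathcal{V}(\gamma), \qquad \mathcal{V}(\gamma) = \sum_{a \neq b} \iint \frac{d\theta\, d\theta'}{|\gamma_a(\theta)-\gamma_b(\theta')|^2}.$$
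The more common normalization has $t^2$ in place of $\Delta^2$, which adds $4$ for each component. Let $\G$ be the set of such $\gamma$ with finite energy. We use two facts from \cite[Lemma 1.2 and Theorem 2.1]{FHW}. A bound on the energy of a curve gives a bound on its bi-Lipschitz constant. The energy of a curve is unchanged by any M\"obius transformation that keeps it bounded. A bound on $\mathcal{V}$ also keeps different components uniformly apart, since $\iint (d+|\theta|+|\theta'|)^{-2}$ diverges as $d \to 0$.

The \emph{type} of $\gamma \in \G$ is the isotopy class of its mollifications at all small scales, which is well defined by Lemma \ref{lem:type}. We call a type with $k \geq 2$ components \emph{locked} in two cases:
\begin{itemize}
\item $s=3$ and the link is non-split and prime. Here primality means that every ball meeting the link in a single arc meets it in an unknotted arc.
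\item $s=2$ and one component surrounds all the others.
\end{itemize}

\subsection{Main results}\label{sec:main} Fix $k \geq 1$ and $K \geq 1$. We make two assumptions.\\

\textit{1. The data consists of loops.} There are $n = km$ points $u = (a,i)$, with $1 \leq a \leq k$ and $i \in \mathbb{Z}/m\mathbb{Z}$. Affinities between different loops vanish, and $p_{(a,i),(a,i+j)} = w_j/n$, where
$$ w_j = w_{-j} \geq 0, \qquad \sum_j w_j = 1, \qquad w_1 \geq \frac{1}{K}, \qquad \sum_j w_j j^4 \leq K.$$
Sums over $j$ run over the nonzero residues, represented in $(-m/2,m/2]$.\\

\textit{2. Parameter choice.} For a large constant $\alpha_0$,
$$ \alpha_0 \leq \alpha \leq \frac{n^2}{\alpha_0}, \qquad 0 < h \leq 1, \qquad \alpha h \leq \frac{n}{2}.$$

We measure the loss against $k$ regular $m$-gons of radius $r$, infinitely far apart. With $t_j = 2\pi j/m$ and $D_j = r \Delta(t_j)$, their loss is
$$ g(r) = \alpha A(r) + \log (n z(r)), \qquad A(r) = \sum_j w_j \log(1+D_j^2), \qquad z(r) = \sum_j \frac{1}{1+D_j^2}.$$
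Let $R$ minimize $g$ on $[0,m]$, and define the \emph{excess loss}
$$ F(\Y) = 2\pi^2 k R \left( C_\alpha(\Y) - g(R) \right).$$
The \emph{picture} $P_{\Y}$ is the $k$-tuple of closed polygons that interpolate $t_i \mapsto y_{a,i}/R$ linearly. Conversely, $\gamma \in \G$ has the \emph{sample} $\Y^\gamma$ given by $y_{a,i} = R\gamma_a(t_i)$. We write $\lambda(\Y) = \max |y_{a,i+1}-y_{a,i}|$ and call $\Y$ \emph{untorn} if $\lambda(\Y) \leq \eta$. The constant $\eta = \eta(k,K)>0$ is fixed in \S\ref{sec:key}.

\begin{thm}\label{thm:trap} Let $\Lk$ be a locked type. The energy attains its minimum $E_{\Lk}$ among the curves in $\G$ of type $\Lk$; let $\M$ be the set of minimizers. For every $\varepsilon>0$ there are $\delta>0$ and $\alpha_0$ such that, under Assumptions 1 and 2, there is an open set $\Omega$ of configurations with the following properties.
\begin{enumerate}
\item $\Omega$ contains $\Y^\gamma$ whenever $\gamma$ has type $\Lk$ and $E(\gamma) \leq E_{\Lk}+\delta$. It also contains a local minimizer of $C_\alpha$ at which $|F - E_{\Lk}| < \varepsilon$.
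\item The t-SNE iteration started in $\Omega$ never leaves $\Omega$.
\item For every $\Y \in \Omega$, the picture $P_{\Y}$ is within uniform distance $\varepsilon$ of $\M$. Whenever $P_{\Y}$ is embedded, it has type $\Lk$, up to local knots tied into its components if $s=3$.
\end{enumerate}
\end{thm}

The second result explains why more than one component is needed.

\begin{thm}\label{thm:barrier} Suppose that Assumptions 1 and 2 hold.
\begin{enumerate}
\item There are $c>0$ and $\alpha_0$, depending only on $k$ and $K$, with the following property. A continuous path of configurations that starts untorn and satisfies $F \leq c \min(\log R, \sqrt{\alpha})$ stays untorn, and its $k$ polygons stay pairwise disjoint.
\item Let $k=1$, $s=3$, let $\gamma \in \G$ be any smooth knot, and let $\varepsilon>0$. If $\alpha_0$ is large enough, there is a continuous path of untorn configurations from $\Y^\gamma$ to a regular planar polygon along which $F \leq F(\Y^\gamma) + \varepsilon$.
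\end{enumerate}
\end{thm}

\begin{prop} Under Assumption 1, if $\alpha \geq 2Kn^2$, then every critical point of $C_\alpha$ maps each loop to a single point.
\end{prop}

\textit{Remarks.}
\begin{enumerate}
\item Theorem \ref{thm:trap} tolerates a change of the affinities of total size $n^{-4}$, with the same proof. Only configurations of diameter $O(R)$ occur, and on these $F$ changes by $O(R \alpha n^{-4}\log n) = o(1)$. This covers Gaussian affinities on $k$ fixed disjoint congruent circles, sampled evenly, with bandwidth a fixed multiple of the spacing.
\item Theorem \ref{thm:barrier}(1) also applies far from minimizers. Together with Theorem \ref{thm:gamma} and Lemma \ref{lem:descent}, it shows that for any $\gamma \in \G$ in $\mathbb{R}^3$ and large $\alpha_0$, the iteration started at $\Y^\gamma$ conserves all linking numbers.
\item The constant $\alpha_0$ is independent of $n$ but is not explicit. We make no claim about the second phase $\alpha=1$ of the algorithm, or about the probability that a small random initialization reaches $\Omega$.
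\end{enumerate}

\section{A Connection to the M\"obius Energy}\label{sec:moeb}

\subsection{The limit theorem} From now on, limits are taken along an arbitrary sequence of parameters $(n,\alpha,w)$ satisfying Assumption 1, with $\alpha \to \infty$ and $n^2/\alpha \to \infty$. The symbols $\lesssim$ and $\asymp$ denote bounds that hold eventually along the sequence, with constants depending only on $k$ and $K$. A statement that holds eventually along every such sequence, for every choice of configurations, holds uniformly once $\alpha_0$ is large.

\begin{thm}\label{thm:gamma} Let $M < \infty$.
\begin{enumerate}
\item If $\Y$ is untorn and $F(\Y) \leq M$, then $\lambda(\Y) \to 0$. If moreover the pictures $P_{\Y}$ stay in a bounded set, a subsequence converges in $H^1$ to some $\gamma \in \G$ with $E(\gamma) \leq \liminf F(\Y)$.
\item We have $F(\Y^\gamma) \leq E(\gamma) + o(1)$, uniformly over all $\gamma \in \G$ with $E(\gamma) \leq M$.
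\end{enumerate}
In particular, $F(\Y^\gamma) \to E(\gamma)$ for every $\gamma \in \G$.
\end{thm}

Thus $E$ is the $\Gamma$-limit of $F$ on untorn configurations. Unit speed and equal lengths are conclusions in part (1): the loss enforces them.

\subsection{Knots versus links} An inversion centered very close to a knot shrinks the knotted part almost to a point, and costs no energy. Since the t-SNE kernel is bounded, the knot can then vanish. The same inversion applied to a link makes one component much longer than the others, which the loss forbids. This accounts for the difference between the two halves of Theorem \ref{thm:barrier}. It leaves room for knotted local minimizers whose depth tends to zero.

\begin{quote}
\textbf{Open problem.} For a single loop, can local minimizers of $C_\alpha$ converge to a nontrivial knot?
\end{quote}

\section{Ingredients for the Proof: Comparison with Round Circles}\label{sec:ing}

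We expand the kernel, as a convex function of the squared distance, around the chords of a circle. The remainder is nonnegative and the linear part is diagonal in Fourier space. Convexity and Fourier series were combined in a similar way by Abrams, Cantarella, Fu, Ghomi \& Howard \cite{ACFGH} to show that circles minimize knot energies. The role of the $H^{3/2}$ norm is known from He \cite{He} and Blatt \cite{Bl0}. Our main task is to carry out the expansion for the t-SNE loss, where the logarithmic attraction adds a term of the wrong sign.

\subsection{Splitting the energy} For $\xi \in \mathbb{Z}$, let $\Phi_\xi(t) = \sin^2(\xi t/2)/\sin^2(t/2)$. Fej\'er's formula gives
$$ \xi^2 - \Phi_\xi(t) = 4 \sum_{l=1}^{|\xi|-1} (|\xi|-l) \sin^2(lt/2).$$
Integrating term by term, we obtain
\begin{equation}\label{eq:omega}
2\pi \int_{-\pi}^{\pi} \frac{\xi^2 - \Phi_\xi}{\Delta^2}\, dt = \frac{2\pi^2}{3}\left(|\xi|^3 - |\xi|\right) =: \omega_\xi.
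\end{equation}
We also have
\begin{equation}\label{eq:fejer}
\xi^2 - \Phi_\xi(t) \asymp \xi^2 \min(1, \xi^2t^2) \qquad (|\xi| \geq 2,\ |t| \leq \pi).
\end{equation}
The upper bound is immediate. For the lower bound, keep the terms $l \leq |\xi|/2$ if $|\xi t| \leq 2\pi$, and otherwise use $\Phi_\xi \leq \pi^2/t^2 \leq \xi^2/4$.

\begin{lemma}[Splitting]\label{lem:split} For unit speed curves, $E = \mathcal{Q} + \mathcal{B} + \mathcal{V}$, where
$$ \mathcal{Q}(\gamma) = \sum_a \sum_\xi \omega_\xi |\widehat{\gamma}_a(\xi)|^2, \qquad \mathcal{B}(\gamma) = \sum_a \iint \frac{(\chi_a^2-\Delta^2)^2}{\chi_a^2\Delta^4}.$$
Each of the three terms is lower semicontinuous under uniform convergence. A bounded sequence in $\G$ with bounded energy has a subsequence converging in $H^1$ to an element of $\G$.
\end{lemma}
\begin{proof} We have
$$ \frac{1}{\chi^2} - \frac{1}{\Delta^2} = \frac{\Delta^2-\chi^2}{\Delta^4} + \frac{(\chi^2-\Delta^2)^2}{\chi^2\Delta^4}.$$
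The first term is bounded below because $\chi \leq |t|$. By Parseval's identity and $\sum \xi^2|\widehat{\gamma}_a(\xi)|^2 = 1$, its integral in $\theta$ is $2\pi \sum_\xi |\widehat{\gamma}_a(\xi)|^2 (\xi^2-\Phi_\xi)/\Delta^2$. Now apply \eqref{eq:omega}. Semicontinuity is Fatou's lemma. Finally, $\mathcal{Q}$ bounds the sequence in $H^{3/2}$, which embeds compactly in $H^1$, and convergence in $H^1$ preserves unit speed.
\end{proof}

\subsection{Splitting the loss}\label{sec:key} Let $\sigma^2 = \sum w_j j^2$ and $R_0 = m/(2\pi\sigma\sqrt{2\alpha})$. Then $R_0 \to \infty$ and $R_0/m \to 0$.

\begin{lemma}[The radius]\label{lem:radius} Let $r \in [0,m]$. If $g(r) \leq g(R_0)+O(1)$, then $r/R_0$ stays in a compact subset of $(0,\infty)$. If $g(r) \leq g(R_0) + o(1)$, then $r/R_0 \to 1$. In particular, $R/R_0 \to 1$.
\end{lemma}
\begin{proof} Since $D_j \asymp r|j|/m$, we have $A(r) \asymp r^2/m^2$ and $z(r) \asymp m/(1+r)$ on $[0,m]$. With $\rho = r/R_0$, this gives $g(r)-g(R_0) \geq c\rho^2 - \log(\rho + 1/R_0) - O(1)$ for some $c>0$, and the first claim follows. When $r \to \infty$ and $r/m \to 0$, Taylor expansion and comparison of the sum with an integral give
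$$ A(r) = (1+o(1))\, \sigma^2 \left(\frac{2\pi r}{m}\right)^2, \qquad z(r) = \frac{m}{\sqrt{1+4r^2}} + O(1) = (1+o(1)) \frac{m}{2r}.$$
Hence $g(\rho R_0)-g(R_0) \to (\rho^2-1)/2 - \log \rho$ locally uniformly. This limit is positive for $\rho \neq 1$.
\end{proof}

Given $\Y$, write $d_j = |y_{a,i+j}-y_{a,i}|$, and let $\langle \cdot \rangle$ denote the average over all $(a,i)$. We compare $\Y$ with the regular polygons that have the same attraction. That is, we define $r = r(\Y)$ by
\begin{equation}\label{eq:match}
\sum_j w_j \langle \log(1+d_j^2)\rangle = A(r).
\end{equation}
With $D_j = r\Delta(t_j)$, define two probability measures on the offsets $j$ by
$$ \mu_j = \frac{1}{T}\frac{w_jD_j^2}{1+D_j^2}, \qquad \nu_j = \frac{1}{S}\frac{D_j^2}{(1+D_j^2)^2},$$
where $T$ and $S$ are normalizing constants. We write $\mu(f) = \sum \mu_jf_j$, and likewise for $\nu$. Put $\phi_j = \langle d_j^2\rangle/D_j^2$ and $\kappa = 4\pi^2kr^2/m$, and define
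\begin{align*}
Q &= \kappa S\,(\mu(\phi) - \nu(\phi)), & B &= \sum_j B_j, \quad B_j = \kappa \left\langle \frac{(d_j^2-D_j^2)^2}{(1+d_j^2)(1+D_j^2)^2} \right\rangle,\\
W &= \kappa S\,(\mu(\phi)-1), & V &= \frac{\kappa}{n} \sum_{a \neq b}\sum_{i,i'} \psi(y_{a,i}-y_{b,i'}).
\end{align*}
Summing the identity
$$ \frac{1}{1+d^2} = \frac{1}{1+D^2} - \frac{d^2-D^2}{(1+D^2)^2} + \frac{(d^2-D^2)^2}{(1+d^2)(1+D^2)^2}$$
gives $\kappa(Z/n - z(r)) = Q+B+V-W$. We thus have the exact formula
\begin{equation}\label{eq:exact}
C_\alpha(\Y) = g(r) + \log\left( 1 + \frac{Q+B+V-W}{\kappa z(r)}\right).
\end{equation}

\begin{lemma}[Coercivity inequality]\label{lem:key} Suppose $r \to \infty$ and $r/m \to 0$. For $-m/2 < \xi \leq m/2$, let
$$ \widehat{y}_a(\xi) = \frac1m \sum_i y_{a,i}\, e^{-\mathrm{i}\xi t_i}, \qquad c_\xi = \frac{1}{kr^2}\sum_a |\widehat{y}_a(\xi)|^2.$$
Then, with $L = \lceil m/r \rceil$,
\begin{align}
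Q &\gtrsim \sum_{|\xi| \geq 2} \xi^2 \min(r,|\xi|)\, c_\xi, \label{eq:Q}\\
\left\langle (d_j/D_j - 1)^2 \right\rangle &\lesssim \frac1r\left(Q+B+\frac1r\right) \qquad \mbox{for } 1 \leq |j| \leq L, \label{eq:stretch}\\
0 \leq W &\lesssim \left(\lambda(\Y)^2 + D_1\right)\left(Q+B+\frac1r\right). \label{eq:W}
\end{align}
\end{lemma}
\begin{proof} We have $D_1 \asymp r/m \asymp 1/L$, $T \asymp D_1^2$, $S \asymp L$ and $\kappa S \asymp r$. Consequently $\mu_1 \gtrsim 1$ and $\mu_j \lesssim w_jj^2$, while $\nu_j \asymp 1/(mrt_j^2)$ for $|t_j| \geq 1/r$.

\textit{The quadratic term.} Parseval's identity gives $\phi_j = \sum_\xi c_\xi \Phi_\xi(t_j)$, so
\begin{equation}\label{eq:Qfourier}
Q = \kappa S \sum_{|\xi| \geq 2} \left(\mu(\Phi_\xi) - \nu(\Phi_\xi)\right) c_\xi.
\end{equation}
The modes $0,\pm 1$ drop out because their $\Phi_\xi$ is constant. By \eqref{eq:fejer} and the fourth moment bound,
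\begin{equation}\label{eq:mu}
0 \leq \xi^2 - \mu(\Phi_\xi) \lesssim \xi^4/m^2.
\end{equation}
The offsets with $|t_j| \geq \max(1/r, 1/|\xi|)$ have $\nu$-measure $\gtrsim \min(1,|\xi|/r)$. Therefore
$$ \xi^2 - \nu(\Phi_\xi) \gtrsim \xi^2\min(1,|\xi|/r).$$
If $|\xi| \leq c_1m$, then $\xi^2/m^2 \leq c_1\min(1,|\xi|/r)$. For a small constant $c_1$, we conclude that $\mu(\Phi_\xi)-\nu(\Phi_\xi) \gtrsim \xi^2\min(1,|\xi|/r)$ in this range. The same bound holds for $|\xi| > c_1m$, since then
$$ \mu(\Phi_\xi) \geq \mu_1\Phi_\xi(t_1) \gtrsim \xi^2, \qquad \nu(\Phi_\xi) \leq \sum_j \nu_j \frac{4r^2}{D_j^2} \leq \frac{4r^2z(r)}{S} \lesssim r^2 = o(\xi^2).$$
This proves \eqref{eq:Q}.

\textit{The spacing.} For $L \leq l \leq 2L$ we have $D_l \asymp 1$, and so $B_l \gtrsim \kappa \langle (d_l/D_l-1)^2\rangle$. Since $\kappa L \asymp r$, one such $l$ satisfies
$$ \langle (d_l/D_l-1)^2\rangle \lesssim B/r, \qquad \mbox{and hence} \qquad c_1 + c_{-1} \leq \phi_l \lesssim 1 + B/r,$$
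where $c_{\pm 1}$ are the Fourier masses at $\xi = \pm 1$. For $1 \leq j \leq 2L$, let $e_j = (y_{a,i+j}-y_{a,i})/D_j$. It is obtained from $y/r$ by a Fourier multiplier which, for $\xi>0$, equals
$$ \frac{e^{\mathrm{i}\xi t_j}-1}{\Delta(t_j)} = \mathrm{i} \sum_{\ell=0}^{\xi-1} e^{\mathrm{i}(\ell+1/2)t_j}.$$
Its value at $-\xi$ is the conjugate. Since $t_j \lesssim 1/r$, the multiplier differs from $\mathrm{i}\xi$ by $\lesssim |\xi|\min(1,|\xi|/r)$. Using \eqref{eq:Q},
$$ \langle |e_j-e_l|^2\rangle \lesssim \sum_\xi \xi^2\min(1,\xi^2/r^2)\, c_\xi \lesssim \frac{Q}{r} + \frac{1+B/r}{r^2}.$$
As $|e_j| = d_j/D_j$, the triangle inequality gives \eqref{eq:stretch}. Negative $j$ follow by symmetry.

\textit{The concave term.} Let $x_j = (d_j^2-D_j^2)/(1+D_j^2)$. Condition \eqref{eq:match} says that $\sum w_j \langle \log(1+x_j)\rangle = 0$. Thus
$$ W = \frac{\kappa S}{T}\sum_j w_j \langle x_j - \log(1+x_j)\rangle, \qquad 0 \leq x_j - \log(1+x_j) \leq \frac{x_j^2}{1+x_j} = \frac{(d_j^2-D_j^2)^2}{(1+d_j^2)(1+D_j^2)}.$$
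We have $d_j \leq |j|\lambda$ and $D_j \leq |j|D_1$, so the last fraction is at most $j^4(\lambda+D_1)^2D_1^2(d_j/D_j-1)^2$. By \eqref{eq:stretch}, the terms with $|j| \leq L$ contribute $\lesssim (\lambda+D_1)^2(Q+B+1/r)$. A term with $|j|>L$ contributes at most
$$ \frac{S}{T}\, w_j(1+D_j^2)B_j \lesssim D_1^{-3}\, j^{-4}\, (j^2D_1^2)\, B_j \lesssim D_1B_j.$$
Summing over $j$ proves \eqref{eq:W}.
\end{proof}

Let $c_*$ be the implicit constant in \eqref{eq:W}. We fix $\eta$ by $\eta^2 = \min(1/K, 1/(4c_*))$.

\begin{lemma}[Bounds from the loss]\label{lem:apriori} Suppose $\Y$ is untorn and $F(\Y) \leq M$, where $1 \leq M = o(R)$. Then $r/R \to 1$ and
$$ F \geq (1+o(1))(Q+B+V-W), \qquad Q+B+V \lesssim M, \qquad \sum_{a,i}(d_1-D_1)^2 \lesssim MD_1 \asymp \frac{M}{\sqrt{\alpha}}.$$
\end{lemma}
\begin{proof} We have $A(r) \leq K\eta^2 \leq 1 < A(m)$, so $r \leq m$. Since $d_1 \leq 1$, condition \eqref{eq:match} gives $\langle d_1^2\rangle \leq 2KA(r) \lesssim r^2/m^2$. Hence $\langle d_j^2\rangle \leq j^2\langle d_1^2\rangle \lesssim D_j^2$, and Jensen's inequality gives $Z \gtrsim nz(r)$. It follows that
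$$ g(r) \leq C_\alpha(\Y) + O(1) \leq g(R_0)+O(1).$$
By Lemma \ref{lem:radius}, the hypotheses of Lemma \ref{lem:key} hold. The choice of $\eta$ then gives
$$ N := Q+B+V-W \geq \frac{Q+B+V}{2} - \frac1r.$$
Now use \eqref{eq:exact}, in which $\kappa z(r) = (1+o(1))2\pi^2kr$. Since $N \geq -1/r$, it shows that $g(r) \leq g(R)+o(1)$, so $r/R \to 1$. Since $g(r) \geq g(R)$, it also shows that $N/r \to 0$ and $F \geq (1+o(1))N$. This proves the first two bounds. The third follows from \eqref{eq:stretch} and $nD_1 \lesssim r$.
\end{proof}

\subsection{Stability of the link type} Let $\gamma^\tau = \gamma * \varrho_\tau$, where $\varrho_\tau = \tau^{-1}\varrho(\cdot/\tau)$ and $\varrho \leq 1$ is a smooth even probability density supported in $[-1,1]$. The next lemma follows the mollification argument of Blatt \cite{Bl}. For related stability results for knots, see \cite{BGRM}.

\begin{lemma}[Convergence with energy]\label{lem:type} Every $\gamma \in \G$ has a well-defined type. If $\gamma^{(l)} \to \gamma$ uniformly in $\G$ and $E(\gamma^{(l)}) \to E(\gamma)$, then $\gamma^{(l)}$ has the type of $\gamma$ for large $l$.
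\end{lemma}
\begin{proof} The three terms in Lemma \ref{lem:split} are lower semicontinuous and their sum converges, so each of them converges. Convergence of $\mathcal{Q}$ and of every Fourier coefficient implies that the derivatives converge in $H^{1/2}$. For a component $\beta$ of any of these links and an interval $I$, it follows that
$$ \osc(I) := \frac{1}{|I|^2}\iint_{I\times I} |\beta'(\theta)-\beta'(\theta')|^2 \leq \iint_{I \times I} \frac{|\beta'(\theta)-\beta'(\theta')|^2}{|\theta-\theta'|^2} \longrightarrow 0$$
as $|I| \to 0$, uniformly in $l$. The quotient $(\beta^\tau(\theta+t)-\beta^\tau(\theta))/t$ equals $\int f\beta'$, where $f$ is a probability density on an interval $I$ of length $t+2\tau$ and $f \leq \min(1/t,1/\tau) \leq 3/|I|$. As $|\beta'|=1$,
\begin{equation}\label{eq:osc}
1 - \left|\int f\beta'\right|^2 = \frac12\iint f(\theta)f(\theta')\,|\beta'(\theta)-\beta'(\theta')|^2 \leq \frac92\osc(I).
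\end{equation}
So the quotient has norm at least $1/2$ when $t$ and $\tau$ are small. All remaining pairs of points are uniformly separated because the energy is bounded, and mollification moves points by at most $\tau$. Hence there is a $\tau_0$ such that all mollifications with $\tau \leq \tau_0$ are uniformly bi-Lipschitz smooth embeddings. Varying $\tau \in (0,\tau_0]$ is therefore an isotopy. For a constant sequence, this shows that the type is well defined. In general, $(\gamma^{(l)})^{\tau_0} \to \gamma^{\tau_0}$ in $C^1$, so the types agree for large $l$.
\end{proof}

If the energy does not converge, only local knots can be lost. This is the pull-tight phenomenon of \cite{FHW}, for which we give a direct argument based on length.

\begin{lemma}[Convergence with length]\label{lem:local} For every $\gamma \in \G$ there is an $\varepsilon>0$ with the following property. Let $\beta$ be an embedded smooth or polygonal link with $\|\beta-\gamma\|_\infty < \varepsilon$ whose components have length at most $7$. Then $\beta$ has the type of $\gamma$, up to local knots tied into its components if $s=3$.
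\end{lemma}
\begin{proof} For small $\tau$, the links $\gamma^\tau$ are uniformly bi-Lipschitz and have second derivative $O(1/\tau)$. The reach of a smooth link is the infimum of $|x'-x|^2/(2\dist(x',\mbox{tangent line at } x))$ over pairs of its points \cite[Theorem 4.18]{Fe}. So $\gamma^\tau$ has reach at least $c\tau$, with $c>0$ depending on $\gamma$. On the tube of radius $c\tau/4$, the nearest point projection $\Pi$ onto $\gamma^\tau$ is $4/3$-Lipschitz \cite[Theorem 4.8]{Fe}.

The second difference $\gamma(\theta+t)+\gamma(\theta-t)-2\gamma(\theta)$ is $t$ times the difference of the means of $\gamma'$ over two adjacent intervals of length $t$. It is $o(t)$ uniformly, because $\osc(I) \to 0$. Since $\varrho$ is even, $\|\gamma^\tau-\gamma\|_\infty = o(\tau)$. By \eqref{eq:osc}, the lengths of the $\gamma_a^\tau$ tend to $2\pi$. Fix $\tau$ so small that these lengths exceed $6$ and $\|\gamma^\tau-\gamma\|_\infty < c\tau/8 =: \varepsilon$.

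Then $\beta_a$ lies in the tube around $\gamma_a^\tau$, and a straight line homotopy shows that $\Pi\circ\beta_a$ has degree one. If $s=2$, the tube is an annulus and $\beta_a$ is isotopic to its core. Let $s=3$. The curve $\Pi\circ\beta_a$ has length at most $28/3$, which is less than twice the length of the core. So a set of points of positive measure on the core has exactly one preimage. By Sard's theorem, some meridian disk meets $\beta$ once, transversally. Cutting the tube along this disk leaves a ball that meets $\beta$ in a single arc. Replacing that arc by an unknotted one, in each tube, gives a link isotopic to $\gamma^\tau$.
\end{proof}

\subsection{The iteration}

\begin{lemma}[Descent]\label{lem:descent} Suppose $h \leq 1$ and $\alpha h \leq n/2$. Then $C_\alpha \leq C_\alpha(\Y)$ on the whole segment from $\Y$ to the next iterate.
\end{lemma}
\begin{proof} The Hessian of $\log(1+|x|^2)$ is at most $2$. The largest eigenvalue of the Hessian of $\psi$ is $\psi^2(6-8\psi) \leq 9\psi/8$. Also $\nabla^2\log Z \leq \nabla^2Z/Z$. Since $\sum_v p_{uv} = 1/n$ and $\sum_v q_{uv} \leq 1/2$, every direction $\zeta$ satisfies
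$$ \nabla^2C_\alpha[\zeta,\zeta] \leq \sum_{u\neq v}\left(2\alpha p_{uv} + \frac98q_{uv}\right)|\zeta_u-\zeta_v|^2 \leq \left(\frac{8\alpha}{n}+\frac94\right)\sum_u|\zeta_u|^2.$$
The product of this constant with the step $h/4$ is at most $25/16 < 2$. The claim follows from Taylor's formula.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

We first pass to the limit in \eqref{eq:exact}, term by term. We then show that $\M$ is surrounded by a wall of higher energy and transfer this wall to the t-SNE loss. This way of obtaining local minimizers from a $\Gamma$-limit is due to Kohn \& Sternberg \cite{KS}.

\begin{proof}[Proof of Theorem \ref{thm:gamma}] \textit{Part (1).} We may assume $M \geq 1$ and pass to a subsequence along which $F$ tends to its lower limit. Lemma \ref{lem:apriori} gives $\lambda \to 0$ along the whole sequence, and then \eqref{eq:W} gives $W \to 0$.

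By \eqref{eq:stretch}, the speed $|P_{\Y}'| = (1+o(1))d_1/D_1$ tends to $1$ in $L^2$. So a subsequence converges weakly in $H^1$ and uniformly to some $\gamma$, and $\widehat{y}_a(\xi)/R \to \widehat{\gamma}_a(\xi)$ for every $\xi$. In the identity
$$ \|P_{\Y}'\|_2^2 = 2\pi\sum_a\sum_\xi \left(\frac{m}{\pi}\sin\frac{\pi\xi}{m}\right)^2\frac{|\widehat{y}_a(\xi)|^2}{R^2},$$
the frequencies $|\xi|>\Lambda$ contribute $\lesssim M/\min(r,\Lambda)$, by \eqref{eq:Q}. Hence the norms converge. The convergence is therefore strong in $H^1$, and $\gamma$ has unit speed.

We can write $B$ as
$$ B = \frac{4\pi^2}{m^2}\sum_{a,i,j}\frac{\left((d_j/r)^2-\Delta(t_j)^2\right)^2}{\left(r^{-2}+(d_j/r)^2\right)\left(r^{-2}+\Delta(t_j)^2\right)^2}.$$
This is the integral of a nonnegative step function that converges, for $t \neq 0$, to the integrand of $\mathcal{B}(\gamma)$. Fatou's lemma gives $\liminf B \geq \mathcal{B}(\gamma)$. In the same way, $\liminf V \geq \mathcal{V}(\gamma)$.

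For fixed $\xi$, dominated convergence together with \eqref{eq:omega} and \eqref{eq:fejer} gives
$$ \frac{\kappa S}{k}\left(\xi^2-\nu(\Phi_\xi)\right) = \frac{4\pi^2}{m}\sum_j\frac{\Delta(t_j)^2\left(\xi^2-\Phi_\xi(t_j)\right)}{\left(r^{-2}+\Delta(t_j)^2\right)^2} \longrightarrow \omega_\xi,$$
while $\kappa S(\xi^2-\mu(\Phi_\xi)) \to 0$ by \eqref{eq:mu}. All terms in \eqref{eq:Qfourier} are nonnegative, so $\liminf Q \geq \mathcal{Q}(\gamma)$. Lemmas \ref{lem:split} and \ref{lem:apriori} now give $\liminf F \geq E(\gamma)$.

\textit{Part (2).} Here we evaluate $\kappa$ at $r=R$. The sample satisfies $d_j \leq R|t_j|$, and $t^2-\Delta^2 \leq t^4$. So its attraction exceeds $\alpha A(R)$ by at most $\alpha R^2\sum w_jt_j^4 \lesssim m^{-2}$. Using $\log x \leq x-1$,
\begin{equation}\label{eq:upper}
F(\Y^\gamma) \leq o(1) + \frac{2\pi^2kR}{\kappa z(R)}\,\kappa\left(\frac Zn-z(R)\right),
\end{equation}
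and the first fraction tends to $1$. For a unit speed curve $\beta$ with chords $\chi$, put
$$ H_\beta(\theta,t) = \frac{1}{R^{-2}+\chi^2}-\frac{1}{R^{-2}+t^2} = \frac{t^2-\chi^2}{(R^{-2}+\chi^2)(R^{-2}+t^2)}, \qquad \Sigma_\beta = \frac{4\pi^2}{m^2}\sum_{i,j}H_\beta(t_i,t_j).$$
Note that $0 \leq H_\beta \leq \chi^{-2}-t^{-2}$. With $\circ$ denoting the unit circle,
$$ \kappa\left(\frac Zn-z(R)\right) = \sum_a\left(\Sigma_{\gamma_a}-\Sigma_\circ\right)+V,$$
and $\Sigma_\circ \to 4$ by dominated convergence.

For $t>0$, the numerator $t^2-\chi^2$ equals $\frac12\iint|\beta'(\theta')-\beta'(\theta'')|^2$, taken over $[\theta,\theta+t]^2$. It therefore increases when the interval is enlarged. Moving each endpoint by at most $2\pi/m = o(1/R)$ changes the denominator by a factor $1+o(1)$, uniformly in $\beta$. Hence, for $j>0$,
$$ H_\beta(t_i,t_j) \leq (1+o(1))H_\beta(\theta,t) \qquad \mbox{whenever } \theta\in[t_{i-1},t_i],\quad \theta+t\in[t_{i+j},t_{i+j+1}].$$
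Integrating over these cells and using symmetry for $j<0$,
$$ \Sigma_{\gamma_a} \leq (2+o(1))\int_0^{2\pi}\!\!\int_0^{\pi+4\pi/m}\left(\frac{1}{\chi_a^2}-\frac{1}{t^2}\right)dt\,d\theta \leq E(\gamma_a)+4+o(1).$$
The strip $t>\pi$ is negligible by the bi-Lipschitz bound, which depends only on $M$. The same comparison of denominators gives $V \leq (1+o(1))\mathcal{V}(\gamma)$. Inserting these bounds in \eqref{eq:upper} proves part (2). Samples are untorn since $R/m \to 0$, so the last claim follows from the two parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}] \textit{The minimizers.} The type $\Lk$ occurs in $\G$: take a smooth representative and lengthen its shorter components by wiggles. Every curve of this type has diameter at most $k\pi$, since otherwise a hyperplane would separate some components from the rest. By Lemma \ref{lem:split}, every minimizing sequence $\gamma^{(l)}$ has, after translations, a subsequence converging to some $\gamma \in \G$ with $E(\gamma) \leq E_{\Lk}$.

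For large $l$, a sufficiently fine mollification of $\gamma^{(l)}$ has type $\Lk$ and satisfies the hypotheses of Lemma \ref{lem:local}. If $s=3$, its local knots are trivial by primality. So $\gamma$ has type $\Lk$. Thus $\M$ is nonempty, is compact up to translations, and attracts all minimizing sequences.

\textit{The wall.} Write $\dist(\beta,\M)$ for the uniform distance to $\M$. There is an $\varepsilon_0>0$ such that
\begin{equation}\label{eq:isolated}
\beta\in\G,\quad \dist(\beta,\M)\leq\varepsilon_0,\quad E(\beta)\leq E_{\Lk}+\varepsilon_0 \quad\Longrightarrow\quad \beta \mbox{ has type } \Lk.
\end{equation}
Otherwise, a sequence of counterexamples would converge, after translations, to an element of $\M$. Its energy would converge by semicontinuity, which contradicts Lemma \ref{lem:type}.

We may assume $\varepsilon\leq\varepsilon_0$. On the set $\{\beta \in \G : \dist(\beta,\M)=\varepsilon\}$, the energy attains its infimum by Lemma \ref{lem:split}. This infimum exceeds $E_{\Lk}$, since otherwise \eqref{eq:isolated} would place the minimizer in $\M$. Choose $\delta \in (0,\varepsilon/2)$ so small that the infimum is at least $E_{\Lk}+3\delta$, and that all curves of type $\Lk$ with energy at most $E_{\Lk}+\delta$ lie within $\varepsilon/2$ of $\M$. Define
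$$ \Omega = \left\{\Y:\ \lambda(\Y)<\eta,\quad \dist(P_{\Y},\M)<\varepsilon,\quad F(\Y)<E_{\Lk}+2\delta\right\}.$$
For large $\alpha_0$, this set contains the required samples, by Theorem \ref{thm:gamma}(2).

\textit{The trap.} Consider any sequence of parameters and configurations $\Y\in\overline{\Omega}$. By Theorem \ref{thm:gamma}(1), $\lambda \to 0$. After translations, a subsequence of the pictures converges in $H^1$ to some $\beta\in\G$ with $\dist(\beta,\M)\leq\varepsilon$ and $E(\beta)\leq \liminf F \leq E_{\Lk}+2\delta$. The choice of $\delta$ forces $\dist(\beta,\M)<\varepsilon$. By \eqref{eq:isolated}, $\beta$ has type $\Lk$, so $E(\beta) \geq E_{\Lk}$. The lengths of the polygons tend to $2\pi$, so Lemma \ref{lem:local} applies to those that are embedded.

Since the sequence was arbitrary, three things hold for large $\alpha_0$. Property (3) is true, we have $F > E_{\Lk}-\varepsilon$ on $\overline{\Omega}$, and the first two inequalities defining $\Omega$ remain strict on $\overline{\Omega}$. The last point means that
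$$ F = E_{\Lk}+2\delta \qquad \mbox{on } \partial\Omega.$$
The set $\overline{\Omega}$ is compact up to translations, so $F$ attains its minimum there. The minimizer lies in $\Omega$ and is thus a local minimizer of $C_\alpha$. This proves (1). By Lemma \ref{lem:descent}, the segment from a point of $\Omega$ to its next iterate cannot meet $\partial\Omega$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}] \textit{Part (1).} Apply Lemma \ref{lem:apriori} with $M = c\min(\log R,\sqrt{\alpha})$. An untorn configuration with $F\leq M$ satisfies $\lambda \leq D_1+O(\sqrt{c})$, which is at most $\eta/2$ if $c$ is small. By continuity, the path stays untorn.

Suppose polygons $a\neq b$ meet. After a cyclic relabeling, $|y_{a,0}-y_{b,0}|\leq2$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:apriori},
$$ |y_{a,i}-y_{a,0}| \leq iD_1+O\left(\sqrt{iMD_1}\right) \lesssim iD_1+M \qquad (1\leq i\leq m),$$
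and likewise for $b$. For $M/D_1\leq l\leq m$, there are at least $l$ pairs $(i,i')$ with $\max(i,i')=l$. Each of them has $1+|y_{a,i}-y_{b,i'}|^2\lesssim l^2D_1^2$. Since $\kappa/n\asymp D_1^2$,
$$ M \gtrsim V \gtrsim \sum_{M/D_1\leq l\leq m}\frac1l \gtrsim \log\frac RM \gtrsim \log R.$$
This is impossible if $c$ is small.

\textit{Part (2).} We construct a path in $\G$ from $\gamma$ to a round circle that is continuous in the uniform norm and satisfies $E\leq E(\gamma)$. By the uniformity in Theorem \ref{thm:gamma}(2) and $F(\Y^\gamma)\to E(\gamma)$, the samples of this path then have the required property.

Assume $\gamma(0)=0$. Let $\mathbf{t}=\gamma'(0)$, and let $\mathbf{n}$ be a unit normal there. Consider the inversions
$$ I_\rho(x) = \rho\,\frac{x-\rho\mathbf{n}}{|x-\rho\mathbf{n}|^2}, \qquad 0<\rho\leq\rho_0,$$
where $\rho_0$ is so small that their poles avoid $\gamma$. Join $\infty$ to $\rho_0\mathbf{n}$ by a path in $S^3\setminus\gamma$. Choose rotations of $S^3$, starting from the identity and varying continuously, that send the moving point to $\infty$. They deform $\gamma$ through bounded M\"obius images into a curve similar to $I_{\rho_0}\circ\gamma$. Keep this similarity fixed and let $\rho$ decrease to $0$. Throughout, rescale the curve to length $2\pi$ and parametrize it by arclength from the image of $\gamma(0)$. By M\"obius invariance, the energy stays equal to $E(\gamma)$.

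It remains to check continuity at $\rho=0$. For $|v|\leq\pi/\rho$,
$$ I_\rho(\gamma(\rho v)) = \frac{\gamma(\rho v)/\rho-\mathbf{n}}{|\gamma(\rho v)/\rho-\mathbf{n}|^2} \longrightarrow \frac{v\mathbf{t}-\mathbf{n}}{1+v^2}$$
locally in $C^1$, and the limit traverses a round circle. The speed in $v$ is $|\gamma(\rho v)/\rho-\mathbf{n}|^{-2}$. It is at most a constant times $(1+v^2)^{-1}$: for large $|v|$ this follows from the bi-Lipschitz bound, and for bounded $|v|$ from the convergence itself. By dominated convergence, the arclength parametrizations converge uniformly to that of the circle, where $E=0$.
\end{proof}

\begin{proof}[Proof of the Proposition] Write $\psi_{uv}=\psi(y_u-y_v)$. At a critical point, the derivative under dilation vanishes, so
$$ \alpha\sum p_{uv}(1-\psi_{uv}) = \sum q_{uv}(1-\psi_{uv}) \leq 1.$$
Thus $\sum_{a,i}d_1^2/(1+d_1^2)\leq Kn/\alpha\leq1/(2n)$. This gives $d_1\leq1$ and $\sum d_1^2\leq1/n$. Each loop therefore has length at most $1$, and $Z\geq nm/4$.

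Let $\bar y_a$ be the centroid of loop $a$, and differentiate in the direction $\zeta_{a,i}=y_{a,i}-\bar y_a$. By the discrete Wirtinger inequality, the derivative of the attraction is
$$ 2\alpha\sum p_{uv}(1-\psi_{uv}) \geq \frac{\alpha}{K}\langle d_1^2\rangle \geq \frac{16\alpha}{Km^2}\langle|\zeta|^2\rangle \geq 32k^2\langle|\zeta|^2\rangle.$$
The derivative of $\log Z$ is $Z^{-1}\sum\nabla\psi(y_u-y_v)\cdot(\zeta_u-\zeta_v)$. Since $\zeta$ has mean zero on each loop, the sum is unchanged if we subtract $\nabla\psi(\bar y_a-\bar y_b)$ from each gradient, where $a,b$ are the loops of $u,v$. The map $\nabla\psi$ is $2$-Lipschitz, so this derivative has absolute value at most
$$ \frac2Z\sum_{u,v}|\zeta_u-\zeta_v|^2 = \frac{4n^2}{Z}\langle|\zeta|^2\rangle \leq 16k\langle|\zeta|^2\rangle.$$
The two derivatives can cancel only if $\zeta=0$.
\end{proof}

\end{document}
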